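# Adaptive linearized ADMM with a relaxation step: which residual-triggered increases of the proximal weight are safe?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang's adaptive linearized ADMM multiplies its proximal weight by a fixed factor whenever the primal or the dual residual rises. We determine which rules of this kind preserve convergence. Let the $j$-th rise multiply the weight by $\rho_j\ge1$, and put $\Gamma_j=\rho_1\cdots\rho_j$. Whatever tolerances define a rise, the primal iterates converge to a solution on every problem if and only if $\sum 1/\Gamma_j=\infty$. The multipliers also converge on every problem if and only if $\Gamma_j$ is bounded. Between these thresholds the multipliers are $o(\sqrt{\Gamma_k})$, and this is best possible. The positive part rests on a convergence theorem for unbounded proximal weights and a fixed penalty, which needs no bounded domain, global subgradient bound or Slater point. Every fixed factor is unsafe: on a Lasso problem with two features, both residuals decay geometrically while the iterates converge to a non-optimal point.

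**Keywords:** linearized ADMM, relaxation step, residual monitoring, unbounded proximal weights, global convergence.

## 1 Introduction

We study the two-block convex program

$$\min\{f(x)+g(y)\mid Ax+By=b,\ x\in X,\ y\in Y\},\tag{1}$$

with convex functions $f:\mathbb R^{n_1}\to\mathbb R$ and $g:\mathbb R^{n_2}\to\mathbb R$, closed convex sets $X,Y$, and $b\in\mathbb R^m$. For a fixed penalty $\beta>0$, its augmented Lagrangian is

$$L_\beta(x,y,\lambda)=f(x)+g(y)-\lambda^T(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2.$$

The alternating direction method of multipliers (ADMM) [1, 2] minimizes $L_\beta$ in $x$, then in $y$, and then updates $\lambda$. Linearizing the second subproblem and relaxing $(y,\lambda)$ by a factor $\sigma\in(0,2)$ gives

$$\begin{cases}
x^{k+1}=\arg\min_{x\in X}L_\beta(x,y^k,\lambda^k),\\
\tilde y^k=\arg\min_{y\in Y}\{L_\beta(x^{k+1},y,\lambda^k)+\frac12\|y-y^k\|_{D_k}^2\},\\
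y^{k+1}=y^k-\sigma(y^k-\tilde y^k),\\
\lambda^{k+1}=\lambda^k-\sigma\beta(Ax^{k+1}+B\tilde y^k-b),
\end{cases}\tag{2}$$

where $D_k=\beta(\tau_krI-B^TB)$ and $r=\|B^TB\|$.

For $\sigma=1$ and a constant weight $\tau_k$, He, Ma and Yuan [3] found the optimal lower bound $3/4$. Variable proximal terms and step sizes are treated in [4, 5, 6], under conditions that keep the metric bounded. The recent adaptive method of [7] keeps the ratio of the primal and dual steps fixed. Growing weights appear in stochastic ADMM [8], where averaged iterates are analyzed on a bounded domain.

Wang [9] chooses $\tau_k$ adaptively. Besides a curvature test, that algorithm has an unusual safeguard: whenever either residual rises by more than a tolerance, $\tau_k$ is multiplied by a constant $\rho>1$. We call such an event an *alarm*. The convergence proof in [9] takes $\tau_k$ to be bounded. However, the residuals of ADMM need not be monotone, and nothing limits the number of alarms. How strongly may the method react to an alarm without losing convergence?

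We let the $j$-th alarm multiply the weight by $\rho_j\ge1$, and put

$$\Gamma_0=1,\qquad \Gamma_j=\rho_1\cdots\rho_j .$$

The answer depends on $\{\Gamma_j\}$ alone.

| Schedule | Primal iterates | Multipliers |
|---|---|---|
| $\sup\Gamma_j<\infty$ | always converge to a solution | always converge |
| $\Gamma_j\to\infty$, $\sum1/\Gamma_j=\infty$ | always converge to a solution | $o(\sqrt{\Gamma_k})$, and no better |
| $\sum1/\Gamma_j<\infty$ | can stay away from all solutions | |

For example, $\rho_j=1+c/j$ is safe for the primal iterates exactly when $c\le1$. A constant factor belongs to the last row, so [9, Theorem 3.3] does not hold as stated. We show that it already fails on the Lasso.

The closest earlier theorem is due to Lin, Liu and Li [10, Theorems 2 and 3]. For a parallel linearized ADMM with nondecreasing *penalties* $\beta_k$ and bounded subgradients, they characterize primal convergence by $\sum1/\beta_k=\infty$. Conditions of this type go back to Brézis and Lions [11]. We borrow from [10] the idea of dividing the Lyapunov function by the growing parameter.

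Two further arguments are needed here. First, the sets $X,Y$ have unbounded normal cones, so we compare the iterates with optimal multipliers that move to infinity. Second, with a fixed penalty the contraction inequality does not force the constraint residual to vanish, so the convergence of $x^k$ needs its own proof.

Section 2 collects preliminaries. Section 3 states the algorithm and proves the positive results. Section 4 proves their sharpness and treats the Lasso, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean, $\|y\|_D^2=y^TDy$ for any symmetric $D$, and $P_Y$ is the projection onto $Y$.

### 2.1 Variational characterization of the solutions

Write

$$u=(x,y),\quad w=(u,\lambda),\quad U=X\times Y,\quad \theta(u)=f(x)+g(y),\quad e(u)=Ax+By-b.$$

As in [9], a *problem* always means an instance of (1) in which $A$ has full column rank, $B\neq0$, and the Lagrangian has a saddle point. Let $\theta^*$ be the optimal value and $U^*$ the solution set. The set of saddle points is $\Omega^*=U^*\times\Lambda^*$, where

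$$\Lambda^*=\{\lambda\mid \theta(u)-\theta^*-\langle\lambda,e(u)\rangle\ge0\ \ \forall u\in U\}.\tag{3}$$

### 2.2 Notation and two known lemmas

For the iteration (2), set

$$t_k=\frac1{\beta r\tau_k},\quad \tilde u^k=(x^{k+1},\tilde y^k),\quad h^k=y^k-\tilde y^k,\quad e^k=e(\tilde u^k),\quad \tilde\lambda^k=\lambda^k-\beta(e^k+Bh^k).$$

Then $y^{k+1}=y^k-\sigma h^k$, $\lambda^{k+1}=\lambda^k-\sigma\beta e^k$, and

$$\tilde y^k=\arg\min_{y\in Y}\Big\{g(y)+\frac1{2t_k}\|y-y^k-t_kB^T\tilde\lambda^k\|^2\Big\}.\tag{4}$$

**Lemma 2.1** ([12]). Let $a_k,b_k,c_k\ge0$ satisfy $a_{k+1}\le(1+b_k)a_k-c_k$ and $\sum b_k<\infty$. Then $a_k$ converges and $\sum c_k<\infty$.

**Lemma 2.2** ([13, Theorem 18.15]). Let $\phi$ be the conjugate of a closed, proper, $\beta$-strongly convex function. Then $\phi$ is differentiable, $\beta\nabla\phi$ is firmly nonexpansive, and

$$\phi(z')\le\phi(z)+\langle\nabla\phi(z),z'-z\rangle+\tfrac1{2\beta}\|z'-z\|^2.$$

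In particular, $I-\sigma\beta\nabla\phi$ is nonexpansive for $\sigma\in(0,2)$.

### 2.3 Residuals and stopping criterion

The primal and dual residuals are

$$p^{k+1}=\|Ax^{k+1}+By^{k+1}-b\|,\qquad d^{k+1}=\|\beta A^TB(y^{k+1}-y^k)\|.$$

The method of [9] stops when both fall below given positive thresholds. We study the infinite sequence obtained by omitting this test.

## 3 Algorithm and convergence analysis

### 3.1 The algorithm

---

**Algorithm 1.** Adaptive linearized ADMM with alarm factors $\{\rho_j\}$.

**Step 0.** Choose $\beta>0$, $\sigma\in(0,2)$, $\varepsilon\in(0,2-\sigma)$, $\gamma,\Upsilon>1$ and $\tau_{\rm init}\ge\tau_{\min}>0$. Choose a summable sequence $\eta_k\ge0$, arbitrary tolerances $s_k\ge0$, factors $\rho_j\ge1$, numbers $p^0,d^0\ge0$, and a starting point $(y^0,\lambda^0)$. Put $\tau_0=\tau_{\rm init}$ and $k=0$.

**Step 1.** Compute (2), together with

$$\Theta_1=(2-\sigma)\tau_kr\|y^k-y^{k+1}\|^2,\qquad \Theta_2=\varepsilon^{-1}\|B(y^k-y^{k+1})\|^2.$$

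**Step 2.** If $y^{k+1}\ne y^k$ and $\Theta_1\le\Theta_2$, replace $\tau_k$ by $\gamma\tau_k$ and repeat Step 1.

**Step 3.** If $\Theta_1\ge(1+\Upsilon)\Theta_2$, put $\tau_k'=\max\{\tau_k/(1+\eta_{k+1}),\tau_{\min}\}$. Otherwise put $\tau_k'=\tau_k$.

**Step 4.** Iteration $k$ raises an alarm if $p^{k+1}>(1+s_k)p^k$ or $d^{k+1}>(1+s_k)d^k$. If this is the $j$-th alarm, put $\tau_{k+1}=\rho_j\tau_k'$. If there is no alarm, put $\tau_{k+1}=\tau_k'$. Increase $k$ by one and go to Step 1.

---

The algorithm of [9] is the case $\rho_j\equiv\rho>1$, $\sum s_k<\infty$. We normalize $D_k$ as in the analysis of [9]. The statement of the algorithm there omits a factor $\beta$, which makes no difference when $\beta=1$.

From now on, $\tau_k$ and $t_k$ denote the values accepted in Step 2, and $J_k\le k$ is the number of alarms before iteration $k$. We also put

$$\Pi=\prod_{k\ge1}(1+\eta_k),\quad \tau^\sharp=\frac1{\varepsilon(2-\sigma)},\quad \bar t=\frac1{\beta r\tau_{\min}},\quad \underline t=\frac1{\beta r\max\{\tau_{\rm init},\gamma\tau^\sharp\}}.$$

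### 3.2 Global convergence analysis

**Lemma 3.1.** Step 2 terminates, the sequence $t_k$ converges, and

$$t_{k+1}\le(1+\eta_{k+1})t_k,\qquad t_k\le\bar t,\qquad \frac{\underline t}{\Gamma_{J_k}}\le t_k\le\frac{\Pi\bar t}{\Gamma_{J_k}}.\tag{5}$$

*Proof.* Since $\|By\|^2\le r\|y\|^2$, Step 2 rejects only weights that are at most $\tau^\sharp$. The first two inequalities are immediate from the updates, and Lemma 2.1 gives convergence.

Now consider the current weight divided by the product of the alarm factors used so far. Step 4 leaves this quotient unchanged. Step 3 divides it by a number in $[1,1+\eta_{k+1}]$. A rejection in Step 2 increases it, to a value at most $\gamma\tau^\sharp$. This gives the last two inequalities. ∎

The next two lemmas are the basic estimates of [9], rescaled so that an increase of the weight does no harm.

**Lemma 3.2.** For every $u\in U$,

$$\theta(u)-\theta(\tilde u^k)\ge\langle\tilde\lambda^k,e(u)-e^k\rangle+t_k^{-1}\langle h^k,y-\tilde y^k\rangle.\tag{6}$$

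*Proof.* Add the optimality conditions of the two subproblems:

$$f(x)-f(x^{k+1})\ge\langle A^T\tilde\lambda^k,x-x^{k+1}\rangle,\qquad g(y)-g(\tilde y^k)\ge\langle B^T\tilde\lambda^k+h^k/t_k,y-\tilde y^k\rangle.\qquad∎$$

**Lemma 3.3.** For $w^*\in\Omega^*$, define

$$V_k(w^*)=\|y^k-y^*\|^2+\frac{t_k}\beta\|\lambda^k-\lambda^*\|^2,\qquad \Delta_k=\theta(\tilde u^k)-\theta^*-\langle\lambda^*,e^k\rangle\ge0.$$

Put $E_k=\|h^k\|^2+\beta t_k\|e^k\|^2$ and $c_0=2-\sigma-\sqrt{\varepsilon(2-\sigma)}>0$. Then

$$V_{k+1}\le(1+\eta_{k+1})\,(V_k-2\sigma t_k\Delta_k-\sigma c_0E_k).\tag{7}$$

Consequently,

$$V_k\le\Pi V_i\quad(k\ge i),\qquad \sum_k\big(t_k\Delta_k+t_k\|e^k\|^2+\|h^k\|^2\big)<\infty.\tag{8}$$

*Proof.* Take $u=u^*$ in (6), multiply by $t_k$, and substitute for $\tilde\lambda^k$ and $\tilde y^k$. This gives

$$\langle y^k-y^*,h^k\rangle+t_k\langle\lambda^k-\lambda^*,e^k\rangle\ge t_k\Delta_k+E_k+\beta t_k\langle Bh^k,e^k\rangle.$$

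Expanding the squares, we obtain

$$\|y^{k+1}-y^*\|^2+\frac{t_k}\beta\|\lambda^{k+1}-\lambda^*\|^2\le V_k-2\sigma t_k\Delta_k-\sigma(2-\sigma)E_k-2\sigma\beta t_k\langle Bh^k,e^k\rangle.$$

Step 2 guarantees $\beta t_k\|Bh^k\|^2\le\varepsilon(2-\sigma)\|h^k\|^2$, so

$$2\beta t_k|\langle Bh^k,e^k\rangle|\le\sqrt{\varepsilon(2-\sigma)}\,E_k.$$

Now (7) follows from (5), and (8) follows from (7) and Lemma 2.1. ∎

**Theorem 3.1.** If $\sum t_k=\infty$, there is $u^\infty=(x^\infty,y^\infty)\in U^*$ such that $y^k\to y^\infty$. Moreover:

(a) if $\lim t_k>0$, then $\lambda^k$ converges to a point of $\Lambda^*$;

(b) if $t_k\to0$, then $\sqrt{t_k}\,\lambda^k\to0$.

*Proof.* Fix $w^*\in\Omega^*$. By (8) and $\sum t_k=\infty$, there is an infinite index set $\mathcal K$ along which

$$\Delta_k\to0,\qquad e^k\to0,\qquad h^k/\sqrt{t_k}\to0.$$

Since $V_k$ is bounded, we may assume that $y^k\to y^\infty$ and $\sqrt{t_k}(\lambda^k-\lambda^*)\to\nu$ along $\mathcal K$. We have $Ax^{k+1}=e^k+b-B\tilde y^k$, and $A$ is injective. Hence $\tilde u^k$ converges along $\mathcal K$ to a feasible point $u^\infty$. This point is optimal because $\Delta_k\to0$.

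(a) Along $\mathcal K$, the sequences $\lambda^k$ and $\tilde\lambda^k$ have a common limit $\lambda^\infty$. Passing to the limit in (6) gives $\lambda^\infty\in\Lambda^*$. Thus $V_k(u^\infty,\lambda^\infty)$ tends to zero along $\mathcal K$, and by (8) it does so along the whole sequence.

(b) Multiply (6) by $\sqrt{t_k}$ and pass to the limit along $\mathcal K$. We find

$$\langle\nu,e(u)\rangle\le0\qquad\forall u\in U.$$

By (3), the point $\lambda_i^*=\lambda^*+\nu/\sqrt{t_i}$ therefore belongs to $\Lambda^*$ for every $i$. For fixed $i$ we have $\sqrt{t_k}\lambda_i^*\to0$. Applying (8) to the saddle point $(u^\infty,\lambda_i^*)$ gives

$$\limsup_{k\to\infty}\Big(\|y^k-y^\infty\|^2+\frac{t_k}\beta\|\lambda^k\|^2\Big)\le\Pi\Big(\|y^i-y^\infty\|^2+\frac1\beta\|\sqrt{t_i}(\lambda^i-\lambda^*)-\nu\|^2\Big).$$

The right side tends to zero as $i\to\infty$ in $\mathcal K$. ∎

When $t_k\to0$, (8) gives only $\liminf\|e^k\|=0$. To obtain a limit, we first bound the distance travelled by $y^k$ during $t_i^{-1/2}$ iterations.

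**Lemma 3.4.** If $\sum t_k=\infty$ and $t_k\to0$, then

$$\lim_{i\to\infty}\ \sum_{i\le k\le i+t_i^{-1/2}}\|h^k\|=0.$$

*Proof.* By (4), $\tilde y^k=P_Y(y^k+a^k)$, where $a^k=t_k(B^T\tilde\lambda^k-\xi^k)$ for some $\xi^k\in\partial g(\tilde y^k)$. The $\xi^k$ are bounded, since $g$ is real-valued and $\tilde y^k$ converges. Also $\sqrt{t_k}\tilde\lambda^k\to0$, by (8) and Theorem 3.1(b). Since $t_k\le\Pi t_i$ for $k\ge i$, it follows that

$$\sup_{k\ge i}\|a^k\|=o(\sqrt{t_i}).$$

Put $\delta_k=\operatorname{dist}(y^k,Y)$. From $\|\tilde y^k-P_Yy^k\|\le\|a^k\|$ we get

$$\|h^k\|\le\delta_k+\|a^k\|,\qquad \delta_{k+1}\le\|y^{k+1}-P_Yy^k\|\le|1-\sigma|\delta_k+\sigma\|a^k\|.$$

As $|1-\sigma|<1$, summation gives $\sum_{k=i}^j\|h^k\|\le C_\sigma(\delta_i+\sum_{k=i}^j\|a^k\|)$, where $C_\sigma$ depends only on $\sigma$. Finally, $\delta_i\le\|h^i\|\to0$. ∎

**Theorem 3.2.** If $\sum t_k=\infty$, then $(x^k,y^k)$ converges to a solution of (1).

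*Proof.* Let $u^\infty$ be given by Theorem 3.1. Since $A$ is injective, it suffices to show that $e^k\to0$. This follows from (8) if $\lim t_k>0$, so assume $t_k\to0$. Define

$$\phi(z)=\max_{x\in X}\Big\{\langle z,A(x-x^\infty)\rangle-f(x)-\frac\beta2\|A(x-x^\infty)\|^2\Big\},$$

and let $x(z)$ be the maximizer. Lemma 2.2 applies to $\phi$, and $\nabla\phi(z)=A(x(z)-x^\infty)$. For $\lambda^*\in\Lambda^*$ we have $x(\lambda^*)=x^\infty$, so $\lambda^*$ minimizes $\phi$.

Set

$$z^k=\lambda^k-\beta B(y^k-y^\infty),\qquad q^k=e^k-Bh^k,\qquad \omega^k=B(y^k-y^\infty-2h^k).$$

Then $x^{k+1}=x(z^k)$, $\omega^k\to0$, and

$$z^{k+1}=z^k-\sigma\beta q^k,\qquad q^k=\nabla\phi(z^k)+\omega^k.$$

Note that $\omega^{k+1}-\omega^k=B((2-\sigma)h^k-2h^{k+1})$. The nonexpansiveness and the descent inequality in Lemma 2.2 give, respectively,

$$\|q^{k+1}\|\le\|q^k\|+2\|B\|(\|h^k\|+\|h^{k+1}\|),\tag{9}$$

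$$\phi(z^{k+1})\le\phi(z^k)-\sigma\beta\|q^k\|\big((1-\tfrac\sigma2)\|q^k\|-\|\omega^k\|\big).\tag{10}$$

We know that $\liminf\|q^k\|=0$. Suppose that $\limsup\|q^k\|>2\delta>0$. Then there are arbitrarily large $i\le j$ with

$$\|q^{i-1}\|\le\delta,\qquad \|q^k\|>\delta\quad(i\le k\le j),\qquad \|q^j\|>2\delta.$$

By (9), $\|q^i\|\le\delta+o(1)$. Convexity and Theorem 3.1(b) give

$$\phi(z^i)-\min\phi\le\|\nabla\phi(z^i)\|\,\|z^i-\lambda^*\|=o(t_i^{-1/2}).$$

For large $i$, (10) shows that each of the iterations $i,\dots,j$ lowers $\phi$ by at least $\sigma\beta(2-\sigma)\delta^2/4$. Hence $j-i\le t_i^{-1/2}$ for large $i$. Now (9) and Lemma 3.4 give $\|q^j\|\le\delta+o(1)$, a contradiction. Therefore $q^k\to0$, and so $e^k\to0$. ∎

Theorems 3.1 and 3.2 use only the test in Step 2 and the first inequality in (5). They hold for any choice of weights with these two properties.

**Theorem 3.3.** The following statements hold for every problem, starting point and sequence $\{s_k\}$.

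(a) If $\sum1/\Gamma_j=\infty$, then $(x^k,y^k)$ converges to a solution.

(b) If $\sup\Gamma_j<\infty$, then $(x^k,y^k,\lambda^k)$ converges to a saddle point.

(c) If $\Gamma_j\to\infty$ and $\sum1/\Gamma_j=\infty$, then $\|\lambda^k\|=o(\sqrt{\Gamma_k})$.

*Proof.* By (5), $t_k\ge\underline t/\Gamma_k$. Apply Theorems 3.1 and 3.2. ∎

## 4 Sharpness and the Lasso problem

Throughout this section the parameters of Algorithm 1 are fixed, and the problem is chosen afterwards.

### 4.1 Sharpness for arbitrary tolerances

Theorem 3.3 allows for an alarm at every iteration. We show that an alarm at every second iteration can be forced, however large the tolerances are.

Put $q=1-\sigma/2$. For a small $\alpha>0$, let $\alpha_i=\alpha q^{2i}$ for odd $i$ and $\alpha_i=0$ for even $i$. Define

$$f(x_1,x_2)=\sup_{i\ge0}\big\{\alpha_ix_1+\beta q^ix_2-\tfrac\beta2q^{2i}\big\}.$$

This function is convex and real-valued, and $f\ge f(0)=0$. Consider

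$$\min\{f(x)+g_0(y_2,y_3)\mid x_1+y_1=0,\ x_2=0,\ y_3=0,\ x\in\mathbb R^2,\ y\in\mathbb R\times Y_0\}.\tag{11}$$

Here $g_0\ge g_0(0)=0$ is convex, and $Y_0$ is a closed convex set containing $(0,0)$ and $(1,1)$. Thus $Ax=(x_1,x_2,0)$, $B=\operatorname{diag}(1,0,1)$, $r=1$, and the origin is a saddle point. We start from

$$y^0=(0,1,1),\qquad \lambda^0=(0,2\beta,0).$$

**Lemma 4.1.** There is $\alpha>0$ such that, for all $g_0$, $Y_0$, $\{s_k\}$ and $\{\rho_j\}$, every odd iteration raises an alarm. In particular,

$$t_k\le\Pi\bar t/\Gamma_{\lfloor k/2\rfloor}.\tag{12}$$

*Proof.* Put $S=\sum_i\alpha_i$. Choose $\alpha\le\beta(1-q)^2/2$ so small that $(3/\beta+4\bar t)S\le1$.

At $x_2=q^k$, the $i$-th affine piece of $f$ equals $\alpha_ix_1-\frac\beta2(q^i-q^k)^2+\frac\beta2q^{2k}$. For $i\ne k$ and $l=\min\{i,k\}$,

$$|\alpha_i-\alpha_k|\le\alpha q^{2l}\le\tfrac\beta2(q^i-q^k)^2.$$

So the $k$-th piece is maximal whenever $|x_1|\le1$, and

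$$(\alpha_k,\beta q^k)\in\partial f(x_1,q^k)\qquad(|x_1|\le1).\tag{13}$$

We prove by induction that $\lambda_2^k=2\beta q^k$ and

$$x^{k+1}=\big((\lambda_1^k-\alpha_k)/\beta-y_1^k,\ q^k\big),\tag{14}$$

$$y_1^{k+1}=y_1^k+\sigma t_k\alpha_k,\qquad \lambda_1^{k+1}=(1-\sigma)\lambda_1^k+\sigma(1-\beta t_k)\alpha_k.\tag{15}$$

If (15) holds at all earlier iterations, then $|y_1^k|\le2\bar tS$ and $|\lambda_1^k|\le2(1+\beta\bar t)S$. The first coordinate of the point in (14) therefore has modulus at most $1$. This point gives $(\tilde\lambda_1^k,\tilde\lambda_2^k)=(\alpha_k,\beta q^k)$, so by (13) it solves the $x$-subproblem. The updates then give (15) and $\lambda_2^{k+1}=2\beta q^{k+1}$.

It follows that $d^{k+1}=\sigma\beta t_k\alpha_k$. For odd $k$ this is positive, while $d^k=0$. Thus $J_k\ge\lfloor k/2\rfloor$, and (12) follows from (5). ∎

**Theorem 4.1.** If $\sum1/\Gamma_j<\infty$, there is a problem on which $(x^k,y^k)$ stays a positive distance from $U^*$.

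*Proof.* In (11), take $Y_0=\mathbb R^2$ and $g_0=y_2^2/(2\bar t)$. Every solution has $y_2=0$, whereas

$$y_2^k=\prod_{i<k}\Big(1-\frac{\sigma t_i}{\bar t+t_i}\Big).$$

Each factor is at least $1-\sigma/2>0$, and $\sum t_i<\infty$ by (12). Hence the product decreases to a positive limit. ∎

**Theorem 4.2.** Suppose that $\Gamma_j\to\infty$ and $\sum1/\Gamma_j=\infty$. For every positive sequence $\zeta_k\to0$, there is a problem on which

$$\limsup_{k\to\infty}\frac{\|\lambda^k\|}{\zeta_k\sqrt{\Gamma_k}}=\infty.$$

*Proof.* In (11), take $g_0=0$ and $Y_0=\{(y_2,y_3)\mid y_3\ge\psi(y_2)\}$, where

$$\psi(s)=\sup_{j\ge1}\kappa_j\max\{s-a_j,0\},\qquad a_j=4^{-j}.$$

The slopes $1\ge\kappa_1\ge\kappa_2\ge\dots>0$ will be chosen below. The optimality condition of the projection (4) reads

$$h_2^k=\pi_k\chi_k,\qquad \pi_k=-h_3^k-t_k\tilde\lambda_3^k\ge0,\qquad \chi_k\in\partial\psi(\tilde y_2^k).$$

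Apply Lemma 3.3 with $w^*=0$. It bounds $\|y^k\|$, $\|h^k\|$ and $\sqrt{t_k}\|\tilde\lambda^k\|$ independently of $k$ and of the slopes. Also $\sum_{k<N}h_3^k=(y_3^0-y_3^N)/\sigma$. Together with (12), this gives a constant $C\ge1$, independent of the slopes, such that

$$\pi_k\le C,\qquad \sum_{k<N}\pi_k\le CS_N,\qquad\text{where } S_N=\sum_{k<N}\Gamma_k^{-1/2}\ge1.\tag{16}$$

There are infinitely many $N$ with

$$N\Gamma_N^{-1/2}\ge S_N/4.\tag{17}$$

Otherwise $S_{N+1}\le(1+\frac1{4N})S_N$ for all large $N$. This would give $S_N=O(N^{1/4})$ and then $1/\Gamma_N=O(N^{-3/2})$, contrary to the hypothesis. Choose $N_1<N_2<\cdots$ satisfying (17) and $\zeta_{N_j}\le a_j^2/j$, and set

$$\kappa_j=\frac{a_j}{4CS_{N_j}}.$$

We always have $0\le\chi_k\le\kappa_1$, and $\chi_k\le\kappa_j$ when $j\ge2$ and $\tilde y_2^k<a_{j-1}$. If $\tilde y_2^k>0$, let $i$ be the least index with $a_i\le\tilde y_2^k$. Then $h_2^k\le C\kappa_i\le\tilde y_2^k/4$, so

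$$y_2^{k+1}=\tilde y_2^k+(1-\sigma)h_2^k\ge\tfrac34\tilde y_2^k.\tag{18}$$

Fix $j\ge2$. We claim that $\tilde y_2^k\ge2a_j$ for all $k<N_j$. We may assume that $\tilde y_2^k<a_{j-1}=4a_j$. Let $l$ be the least index such that $\tilde y_2^i<4a_j$ for all $l\le i\le k$. Then $y_2^l\ge3a_j$, by (18) if $l>0$ and by $y_2^0=1$ if $l=0$. By (16),

$$\tilde y_2^k\ge y_2^l-2\sum_{i=l}^kh_2^i\ge3a_j-2\kappa_jCS_{N_j}\ge2a_j,$$

which proves the claim.

Consequently $\tilde y_3^k\ge\kappa_ja_j$ for $k<N_j$. By (17),

$$|\lambda_3^{N_j}|=\sigma\beta\sum_{k<N_j}\tilde y_3^k\ge\frac{\sigma\beta N_ja_j^2}{4CS_{N_j}}\ge\frac{\sigma\beta}{16C}\,j\,\zeta_{N_j}\sqrt{\Gamma_{N_j}}.\qquad∎$$

**Corollary 4.1.** For any tolerances $\{s_k\}$, the following hold.

(a) The sequence $(x^k,y^k)$ converges to a solution for every problem and starting point if and only if $\sum1/\Gamma_j=\infty$.

(b) The sequence $(x^k,y^k,\lambda^k)$ converges to a saddle point for every problem and starting point if and only if $\sup\Gamma_j<\infty$.

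*Proof.* Combine Theorems 3.3, 4.1 and 4.2, taking $\zeta_k=\Gamma_k^{-1/2}$ in the last. ∎

### 4.2 A constant factor on the Lasso

For the rule of [9], no specially built function is needed, because the reaction to one alarm can cause the next. Consider

$$\min\ \mu\Big(\tfrac12\|x-c\|^2+\tfrac1{10}\|y\|_1\Big)\quad\text{s.t. } x=My,\qquad M=\operatorname{diag}(1,R),\quad c=(1,0)^T.\tag{19}$$

Up to the factor $\mu>0$, this is the test model of [9], with its choice $0.1\|M^Tc\|_\infty$ of the regularization parameter. The unique solution has $y^*=(0.9,0)$.

**Theorem 4.3.** Let $\rho_j\equiv\rho>1$, $s_k\to0$ and $|1-\sigma|\beta<\mu<\beta$. Apply Algorithm 1 to (19), starting from $(y^0,\lambda^0)=(0,0)$. For all sufficiently large $R$, both residuals tend to zero geometrically, but $y^k$ converges to a point of $[0,0.1]\times\{0\}$.

*Proof.* Here $A=I$, $B=-M$, and $r=R^2$ for $R\ge1$, so $\bar t\to0$ as $R\to\infty$. All second coordinates remain zero. In particular, Step 2 never rejects once $R^2\tau_{\min}>\tau^\sharp$.

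Write $x^k,y^k,\lambda^k$ for the first coordinates, and put

$$v_k=x^{k+1}-y^k,\qquad a_k=\tilde y^k-y^k,\qquad q=1-\frac{\sigma\beta}{\mu+\beta},\qquad \kappa=1-\frac\mu\beta.$$

The hypothesis gives $0<q<1$ and $0<\kappa<\sigma$. From $x^{k+1}=(\mu+\lambda^k+\beta y^k)/(\mu+\beta)$ we obtain $0<v_0<\frac12$ and

$$\begin{aligned}
y^{k+1}&=y^k+\sigma a_k,& x^{k+2}&=x^{k+1}-(1-q)(v_k-2a_k),\\
v_{k+1}&=qv_k+(1-q)\kappa a_k,\quad& p^{k+1}&=|v_k-\sigma a_k|.
\end{aligned}\tag{20}$$

Moreover, if $y^k\ge0$ and $0\le x^{k+1}\le0.6$, soft thresholding in (4) gives

$$a_k=\mu t_k(0.9-x^{k+1})\in(0,\mu\bar t].\tag{21}$$

Define

$$\xi_k=\frac{v_k}{a_k},\quad \xi^*=\min\{\rho\kappa,\sigma\},\quad \delta=\frac{q^2(\xi^*-\kappa)}2,\quad \bar q=q+\frac{(1-q)\kappa}{\kappa+\delta}<1.$$

We prove by induction that, for large $R$,

$$0\le y^k\le0.1,\qquad 0\le x^{k+1}\le0.6,\qquad \xi_k\ge\kappa+\delta.\tag{22}$$

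This holds at $k=0$ for large $R$. Assume it up to index $k$. Then (20) and (21) give

$$q^iv_0\le v_i\le\bar q^{\,i}v_0\quad(i\le k+1),\qquad a_i\le\min\{\mu\bar t,\bar q^{\,i}/\kappa\}\quad(i\le k).\tag{23}$$

Take $R$ so large that $\sigma\sum_{i\ge0}\min\{\mu\bar t,\bar q^{\,i}/\kappa\}\le0.1$. The first two assertions of (22) then hold at $k+1$, and hence so does (21).

It remains to bound $\xi_{k+1}$. Below, $o(1)$ denotes a quantity bounded by a null sequence in $k$ that does not depend on $R$. For $i\in\{k-1,k\}$, (20) and (23) give $x^{i+2}-x^{i+1}=o(1)$. Since $\eta_k\to0$, (21) yields

$$\frac{a_i}{a_{i+1}}=\begin{cases}\rho+o(1)&\text{if iteration } i\text{ raises an alarm},\\ 1+o(1)&\text{otherwise.}\end{cases}\tag{24}$$

Also, by (20),

$$\xi_{i+1}=\frac{a_i}{a_{i+1}}\,T(\xi_i),\qquad T(\xi)=\kappa+q(\xi-\kappa).\tag{25}$$

An alarm at $i\in\{k-1,k\}$ therefore gives $\xi_{i+1}\ge\rho\kappa-o(1)$.

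Suppose instead that neither iteration raises an alarm. If $\xi_{k-1}<\sigma$, then (20) and (24) give

$$\frac{p^{k+1}-(1+s_k)p^k}{a_{k-1}}\ge\sigma-T(\xi_{k-1})-(1+s_k)(\sigma-\xi_{k-1})-o(1)\ge(1-q)\delta-o(1).$$

For large $k$ this would be an alarm at iteration $k$. So in this case $\xi_{k-1}\ge\sigma$.

In all cases, one of $\xi_{k-1},\xi_k,\xi_{k+1}$ is at least $\xi^*-o(1)$. Applying (24) and (25) at most twice gives

$$\xi_{k+1}\ge T(T(\xi^*))-o(1)=\kappa+2\delta-o(1).$$

This proves the last assertion of (22) at $k+1$ whenever $k\ge K$, for some $K$ independent of $R$. For $k<K$, we have $\xi_{k+1}\ge q^Kv_0/(\mu\bar t)$, which exceeds $\kappa+\delta$ for large $R$. The induction is complete.

By (23), $v_k$ and $a_k$ decay geometrically. Hence so do $p^{k+1}$ and $d^{k+1}=\sigma\beta a_k$, while $y^k$ increases to a limit that is at most $0.1$. ∎

On this problem, the stopping criterion of Section 2.3 is met at a non-optimal point, however small its thresholds are. For the value $\sigma=0.9$ used in [9], the theorem covers $\mu=1$ with $1<\beta<10$, and $\beta=1$ with $0.1<\mu<1$. The experiments in [9] use $\mu=\beta=1$, an endpoint about which the theorem makes no claim.

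## 5 Conclusion

For linearized ADMM with a relaxation step, the safety of residual-triggered increases depends only on the cumulative factors $\Gamma_j$. The primal iterates are guaranteed to converge to a solution exactly when $\sum1/\Gamma_j=\infty$, and the full sequence to a saddle point exactly when $\Gamma_j$ is bounded. No choice of tolerances makes a constant factor safe. Replacing that factor by $1+1/j$ at the $j$-th alarm restores primal convergence, without a cap on the weight or any further work per iteration.
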